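\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathop{{}\mathbb E}}
\newcommand{\e}{\epsilon}

\title{A short proof of Samorodnitsky's bound\\ on $\ell_q$ norms of noisy functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a nonnegative function on the boolean cube, let $q>1$, and apply noise
$0\le\e\le 1/2$ to $f$. Samorodnitsky showed that the $\ell_q$ norm of the result is at most
the geometric mean of the $\ell_q$ norms of the conditional expectations of $f$ on a random set
of coordinates of density $(1-2\e)^{r(q)}$, for an explicit exponent $r(q)$. We give a short
self-contained proof, for all $q>1$ and with the same exponent. After a known reduction to one
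dimension, the claim follows from Jensen's inequality if $q\ge2$, and from the signs of the
binomial coefficients if $q<2$.

For real $q\ge 2$ we also give a short proof of the known version of the inequality with the
optimal density.
\end{abstract}

\section{Introduction}

We revisit an inequality which measures how much noise shrinks the $\ell_q$ norm of a
nonnegative function on the boolean cube. Our aim is to give it a simple proof.

The cube $\{0,1\}^n$ carries the uniform measure, and $\|f\|_q=(\E|f|^q)^{1/q}$. For
$0\le\e\le1/2$, let $f_\e(z)$ be the mean value of $f$ at the point obtained from $z$ by flipping
each coordinate independently with probability $\e$. For $S\subseteq[n]$, let $\E(f|S)$ be the
function obtained from $f$ by averaging over the coordinates outside $S$. We write
$S\sim\lambda$ if $S$ contains each coordinate independently with probability $\lambda$.

The classical estimate for $\|f_\e\|_q$ is hypercontractivity \cite{Bonami,Gross}, which bounds
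it by a norm of $f$ of lower order. Samorodnitsky found an estimate of another kind, first for
entropy \cite{S16} and then for norms \cite{S18}. It keeps the order of the norm, and compares
flipping coordinates with erasing them.

\begin{theorem}[\cite{S18}]
\label{thm:main}
Let $q>1$ and $0\le\e\le1/2$, and let $f\not\equiv0$ be a nonnegative function on $\{0,1\}^n$.
Then
\begin{equation}
\label{eq:main}
\ln\|f_\e\|_q~\le~\E_{S\sim\lambda}\ln\|\E(f|S)\|_q,
\end{equation}
where $\lambda=(1-2\e)^{r(q)}$ and
\begin{equation}
\label{eq:r}
r(q)~=~\frac{1}{2\ln2}\cdot
\begin{cases}
\dfrac{2^{3-q}\,(2^{q-1}-1)}{q-1} & \text{if } 1<q\le2,\\[2ex]
\dfrac{q}{q-1} & \text{if } q\ge2.
\end{cases}
\end{equation}
\end{theorem}

For $f\equiv0$ both sides are $-\infty$. The theorem has been used to bound weight distributions
of linear codes \cite{S18}, and to show that Reed--Muller codes of constant rate decode a
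constant fraction of random errors \cite{HSS}.

The original proof goes through a logarithmic Sobolev inequality on the $n$-dimensional cube and
a semigroup argument. Samorodnitsky later observed \cite{S20} that H\"older's inequality reduces
(\ref{eq:main}) to the case $n=1$; see \cite[Theorem 10]{VEG} for a version for general product
channels. We use this reduction, and include its proof. What remains is an inequality in one
real variable, which is where the computations of \cite{S18} and \cite{S20} take place. Our
contribution is to prove it with almost no computation.

\begin{remark}
\label{rem:idea}
Let $F(x)=\ln\frac{(1+x)^q+(1-x)^q}{2}$. The case $n=1$ follows from $xF'\ge r(q)F$, which is
the two-point logarithmic Sobolev inequality of \cite{S18} in different notation. We show
directly that $xF'$ is at least $q(1-e^{-F/(q-1)})$ if $q\ge2$, and at least $2(1-e^{-F})$ if
$q<2$. Both bounds are concave in $F$, and the two expressions in (\ref{eq:r}) are the slopes of
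their chords. A chord estimate and, for $q\ge2$, H\"older's inequality are also used in
\cite{S18}. The largest saving is for $q<2$, where the bound can be read off the binomial series.
Section~\ref{sec:compare} compares the arguments in more detail.
\end{remark}

\subsection{The optimal parameter for $q\ge2$}

For $q\ge2$ the best value of $\lambda$ in (\ref{eq:main}) is known.

\begin{theorem}[\cite{S20,AHO}]
\label{thm:sharp}
Let $q\ge2$ be real, and let $\e$ and $f$ be as in Theorem~\ref{thm:main}. Then (\ref{eq:main})
holds with
\[
\lambda~=~1+\frac{1}{q-1}\log_2\big(\e^q+(1-\e)^q\big).
\]
For $n\ge1$, no smaller $\lambda$ works for all such $f$.
\end{theorem}

Samorodnitsky \cite{S20} proved this for integer $q$. Abawonse, H\k{a}z{\l}a and O'Donnell
\cite{AHO} extended it to real $q\ge2$ and to general product measures. It also follows from
Theorems 4 and 10 of Vandenbroucque, Esposito and Gastpar \cite{VEG} on the contraction of
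R\'enyi divergences. We give a short direct proof of this theorem as well. It is not needed for
Theorem~\ref{thm:main}.

Section~\ref{sec:main} contains the whole proof of Theorem~\ref{thm:main}. The proof of
Theorem~\ref{thm:sharp} and the comparison with earlier work are in Section~\ref{sec:rest}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Put $\rho=1-2\e$. If $\rho$ is $0$ or $1$ then (\ref{eq:main}) is an identity, so we assume
$0<\rho<1$. For $0\le x\le1$ let
\[
H(x)~=~\frac{(1+x)^q+(1-x)^q}{2}.
\]
The one-dimensional inequality we need is the following.

\begin{proposition}
\label{pro:two-point}
Let $q>1$, $0<\rho<1$ and $\lambda=\rho^{r(q)}$. Then
\begin{equation}
\label{eq:two-point}
H(\rho x)~\le~H(x)^\lambda\qquad\text{for all } 0\le x\le1.
\end{equation}
\end{proposition}

We first deduce the theorem, following \cite{S20}. The deduction applies to any $0<\lambda<1$
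for which (\ref{eq:two-point}) holds.

Let $A_i$ be the operator that averages over coordinate $i$, and let $N_i=\rho I+(1-\rho)A_i$ be
the noise on that coordinate, so that $f_\e=N_1\cdots N_nf$. All these operators commute, and
they preserve nonnegativity and expectation.

Let $h\not\equiv0$ be nonnegative. On an edge of the cube in direction $i$, the two values of $h$
are $a(1\pm x)$ for some $a\ge0$ and $0\le x\le1$. On this edge $A_ih=a$, and $N_ih$ has the
values $a(1\pm\rho x)$. Multiplying (\ref{eq:two-point}) by $a^q$ gives, pointwise,
\[
A_i\big[(N_ih)^q\big]~\le~\big(A_i[h^q]\big)^{\lambda}\,\big((A_ih)^q\big)^{1-\lambda}.
\]
Taking expectations and applying H\"older's inequality, we get
\begin{equation}
\label{eq:one-step}
\ln\|N_ih\|_q~\le~\lambda\ln\|h\|_q+(1-\lambda)\ln\|A_ih\|_q.
\end{equation}
Now draw $S\sim\lambda$, and set $B_i=I$ for $i\in S$ and $B_i=A_i$ for $i\notin S$. The
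right-hand side of (\ref{eq:one-step}) is $\E_S\ln\|B_ih\|_q$. Hence the quantity
\[
\E_S\ln\|B_1\cdots B_k\,N_{k+1}\cdots N_nf\|_q
\]
does not decrease when $k-1$ is replaced by $k$: condition on $B_1,\dots,B_{k-1}$, and apply
(\ref{eq:one-step}) with $i=k$ to $h=B_1\cdots B_{k-1}N_{k+1}\cdots N_nf$. Its values at $k=0$
and at $k=n$ are the two sides of (\ref{eq:main}). \qed

\subsection{Proof of Proposition~\ref{pro:two-point}}

The function $F=\ln H$ increases on $[0,1]$ from $0$ to $L=(q-1)\ln2$. Write $r=r(q)$ and define
\[
\phi(u)~=~
\begin{cases}
q\,\big(1-e^{-u/(q-1)}\big) & \text{if } q\ge2,\\
2\,\big(1-e^{-u}\big) & \text{if } 1<q<2.
\end{cases}
\]
We claim that
\begin{equation}
\label{eq:key}
xF'(x)~\ge~\phi\big(F(x)\big)\qquad\text{for } 0<x<1.
\end{equation}
This suffices. Indeed, $\phi$ is concave and $\phi(0)=0$. The value $\phi(L)$ is $q/2$ in the
first case and $2(1-2^{1-q})$ in the second, so $\phi(L)=rL$ by (\ref{eq:r}). Thus
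$\phi(u)\ge ru$ on $[0,L]$, and (\ref{eq:key}) gives $xF'\ge rF$. Therefore $F(x)/x^r$ is
nondecreasing on $(0,1]$, and $F(\rho x)\le\rho^rF(x)$. This is (\ref{eq:two-point}), the case
$x=0$ being trivial. It remains to check (\ref{eq:key}).

\subsubsection{The case $q\ge2$}

Let $g$ take the values $1\pm x$ with equal probability. Then $\E g=1$, $H=\E g^q$, and
$xH'=q\E\big[g^{q-1}(g-1)\big]=q\big(H-\E g^{q-1}\big)$. Since $\theta=\frac{q-2}{q-1}$ lies in
$[0,1)$, Jensen's inequality for the probability measure with density $g$ gives
\[
\E g^{q-1}~=~\E\big[g\cdot(g^{q-1})^\theta\big]~\le~\big(\E[g\cdot g^{q-1}]\big)^\theta~=~H^\theta.
\]
Hence $xF'=xH'/H\ge q\big(1-H^{\theta-1}\big)=\phi(F)$.

\subsubsection{The case $1<q<2$}

We have $H(x)=1+\sum_{k\ge1}\binom{q}{2k}x^{2k}$. Every coefficient is positive, because the
product $q(q-1)\cdots(q-2k+1)$ has two positive factors and $2k-2$ negative ones. So
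\[
xH'~=~\sum_{k\ge1}2k\binom{q}{2k}x^{2k}~\ge~2(H-1).
\]
Hence $xF'=xH'/H\ge2\big(1-H^{-1}\big)=\phi(F)$. \qed

\section{Remaining proofs}
\label{sec:rest}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We keep the notation above, and may again assume $0<\rho<1$. The parameter in the theorem is
$\lambda=F(\rho)/L$. If $f(z)=2$ for $z_1=0$ and $f(z)=0$ otherwise, then (\ref{eq:main}) reads
$F(\rho)\le\lambda L$, so no smaller value is possible. By the reduction in
Section~\ref{sec:main}, it remains to show that $F(\rho x)\le F(x)F(\rho)/L$ on $[0,1]$.

We first prove that $\ln F'(x)$ is a concave function of $\ln x$ for $0<x<1$. Put $m=q-1\ge1$ and
$x=\tanh t$, and let
\[
y~=~\frac{(1+x)^m-(1-x)^m}{(1+x)^m+(1-x)^m}~=~\tanh mt.
\]
Then
\[
\frac{q}{F'(x)}~=~\frac{(1+x)^{m+1}+(1-x)^{m+1}}{(1+x)^m-(1-x)^m}~=~x+\frac1y,
\qquad\text{and}\qquad
\frac{d\ln y}{d\ln x}~=~\frac{m\sinh2t}{\sinh2mt}.
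\]
The last ratio is nonincreasing in $t$: its logarithmic derivative is $2\coth2t-2m\coth2mt$,
which is at most $0$ because $u\coth u$ increases for $u>0$. So $1/y$ is a log-convex function of
$\ln x$, and so, trivially, is $x$. A sum of log-convex functions is log-convex, which proves the
claim.

It follows that $F'(\rho x)/F'(x)$ is nondecreasing in $x$. Define a continuous function $\psi$
on $[0,L]$ by $\psi(F(x))=F(\rho x)$. Its derivative at $F(x)$ is $\rho F'(\rho x)/F'(x)$, so
$\psi$ is convex. Since $\psi(0)=0$ and $\psi(L)=F(\rho)$, we get $\psi(u)\le uF(\rho)/L$, as
required. \qed

\subsection{Comparing the proofs}
\label{sec:compare}

\paragraph{Theorem~\ref{thm:main}.}
In \cite{S18} the two-point inequality $xF'\ge rF$ is first lifted to $n$ dimensions. The two
sides of (\ref{eq:main}) are then compared through their derivatives in $\e$, using a perturbed
exponent, the semigroup property and induction on $n$. Integrating in dimension one and then
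using the reduction of \cite{S20} removes these steps.

The simplest proof for all $q>1$ that we can assemble from earlier work thus combines that
reduction with the two-point argument of \cite{S18}. The latter changes variables to the ratio of
the two values of the function and applies a chord estimate. What is left is equivalent to
(\ref{eq:key}), though in a much less transparent form. For $q\ge2$ it is rearranged into
H\"older's inequality for an auxiliary function. For $q<2$ it is verified by differentiating
twice, changing variables again, and differentiating a third time. In the variable $x$, each case
is one displayed line.

The tools in these two lines are standard. The Jensen step is the monotonicity of R\'enyi
divergence in its order. The binomial series is familiar from the two-point hypercontractive
inequality (see \cite[Chapter 9]{OD}). The integrated form $H(\rho x)-1\le\rho^2(H(x)-1)$ of our
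bound for $q<2$ is an instance of the known contraction of operator convex divergences
\cite{CRS}. Such contraction is used to bound R\'enyi contraction in \cite[Proposition 5]{VEG}.

\paragraph{Theorem~\ref{thm:sharp}.}
The idea of looking for concavity in $\ln x$ comes from \cite{S20}. There it is applied to
$\ln F$, and a long computation reduces the claim, for integer $q$, to the signs of the
coefficients of a polynomial. We apply it to $\ln F'$ instead, where the identity $q/F'=x+1/y$ is
available. The convexity of $\psi$ is an analogue of Mrs.\ Gerber's Lemma, in the form considered
by Hirche \cite[Conjecture IV.18]{Hirche}. The corresponding convexity for norms in place of
their logarithms, for $q\ge2$, is due to Hsu, Asoodeh, Salamatian and Calmon \cite{HASC} (see
\cite[Lemma IV.3]{Hirche}).

The determinations of the optimal parameter in \cite{AHO,VEG} are for $q\ge2$, and apply to more
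general spaces than the uniform cube treated here. We have compared our work with the statements
of the results in \cite{AHO,HASC,VEG}, but not with their proofs.

\begin{thebibliography}{99}

\bibitem{AHO}
O.~S. Abawonse, J.~H\k{a}z{\l}a and R.~O'Donnell,
\emph{Generalized Samorodnitsky noisy function inequalities, with applications to
error-correcting codes}, arXiv:2508.06940, 2025.

\bibitem{Bonami}
A.~Bonami, \emph{\'Etude des coefficients de Fourier des fonctions de $L^p(G)$},
Ann. Inst. Fourier 20 (1970), 335--402.

\bibitem{CRS}
M.-D. Choi, M.~B. Ruskai and E.~Seneta,
\emph{Equivalence of certain entropy contraction coefficients},
Linear Algebra Appl. 208/209 (1994), 29--36.

\bibitem{Gross}
L.~Gross, \emph{Logarithmic Sobolev inequalities}, Amer. J. Math. 97 (1975), 1061--1083.

\bibitem{HSS}
J.~H\k{a}z{\l}a, A.~Samorodnitsky and O.~Sberlo,
\emph{On codes decoding a constant fraction of errors on the BSC}, Proc. STOC 2021.

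\bibitem{Hirche}
C.~Hirche, \emph{R\'enyi bounds on information combining}, arXiv:2004.14408, 2020.

\bibitem{HASC}
H.~Hsu, S.~Asoodeh, S.~Salamatian and F.~P. Calmon,
\emph{Generalizing bottleneck problems}, Proc. IEEE ISIT 2018.

\bibitem{OD}
R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{S16}
A.~Samorodnitsky, \emph{On the entropy of a noisy function},
IEEE Trans. Inform. Theory 62 (2016), 5446--5464.

\bibitem{S18}
A.~Samorodnitsky, \emph{An upper bound on $\ell_q$ norms of noisy functions},
IEEE Trans. Inform. Theory 66 (2020), 742--748; arXiv:1809.09696.

\bibitem{S20}
A.~Samorodnitsky, \emph{An improved bound on $\ell_q$ norms of noisy functions},
arXiv:2010.02721, 2020.

\bibitem{VEG}
A.~Vandenbroucque, A.~R. Esposito and M.~Gastpar,
\emph{Contraction of R\'enyi divergences for discrete channels}, arXiv:2609.34570, 2026.

\end{thebibliography}

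\end{document}
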